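# Optimistic optimization through narrow passages: polynomial query bounds under unknown polynomial constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box planners in continuous spaces must find good actions when most actions are infeasible and a failed simulation does not say why. We show that polynomially many queries suffice, without convexity, when the feasible subset of $[0,1]^d$ is defined by $k$ unknown polynomial inequalities of fixed degree $r$. Our algorithm, Wall Optimistic Optimization (WOO), starts from one point that satisfies the normalized constraints with slack $\delta$ and makes $\tilde O(k^3d^{r+1}\log(1/\delta))$ yes/no feasibility queries. With high probability it finds a feasible point within $\delta$ of a solution that is at least as good as every point connected to the start with slack $\delta$.

For planning with polynomial dynamics and rewards and a resettable simulator, the number of calls is linear in the horizon, and constraints are met up to $\delta$. For motion planning with a segment checker, $O(k\ell+kd^r\log(dk\ell/\delta))$ checks find a free path if one with $\ell$ links and slack $\delta$ exists. On a family of narrow-passage problems our method is optimal up to a constant as $\delta\to0$. We also show that the connectivity requirement cannot be dropped. All bounds concern queries, not running time.

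## Introduction

Consider a robot that packs objects into a crowded room. Testing a placement requires expensive geometric computation, most placements fail, and the good ones lie in a thin, nonconvex part of a high-dimensional space. How many tests does the robot need?

Kim et al. [11] designed Voronoi Optimistic Optimization (VOO) and its tree version VOOT for such problems. Their regret bound has two terms: one for reaching a ball around an optimum in which the objective is symmetric, and one for converging afterwards. The convergence rate rests on an assumed shrinkage ratio for Voronoi cells, and the budget of VOOT is a product over the levels of the tree. Their analysis therefore leaves open whether a black-box planner can handle discontinuous rewards and narrow feasible regions with a number of simulations polynomial in the dimension and the horizon.

We show that it can when the boundaries of the feasible set, which we call *walls*, are algebraic. For fixed degree and confidence, our results are as follows.

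- **Optimization.** Polynomially many membership queries suffice to compete with every point connected to a feasible start with slack $\delta$ (Theorem 1). The connecting path may be exponentially long, and the slack enters only through $\log(1/\delta)$. This yields a two-term regret bound in which a connected feasible region takes the place of the ball of symmetry (Corollary 1).
- **Planning.** With polynomial dynamics and rewards and a resettable simulator, the cost is polynomial in the dimension and linear in the horizon, if constraints may be violated by $\delta$ (Theorem 2).
- **Motion planning.** If each obstacle is one polynomial inequality, the number of segment checks is logarithmic in the inverse slack of a path and linear in its number of links (Theorem 3). For $k$ quadric walls with small holes, it is $\Theta(kd\log(1/\delta))$ as $\delta\to0$ (Theorem 4).

WOO plans in the most favorable model that agrees with the wall points found so far. It then tests random perturbations of the plan. Our main technical result is that each true constraint can refute such a model essentially only $r$ times. This needs no assumption of irreducibility, nonsingularity or general position.

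## Related work

Optimistic methods on hierarchical partitions [1, 16] need only local smoothness, but their bounds involve packing numbers that are generally exponential in the dimension. RankOpt [15] can use polynomial models of level sets, but its general guarantee is of order $n^{-1/d}$. VOO has been extended to stochastic problems [14] under the assumptions of [11]. Our assumptions are incomparable with those.

Polynomial query bounds are known for convex sets given by a membership oracle [9, 13] and for star-convex functions [12]. Polynomial constraints become linear after lifting $x$ to its monomials. This does not reduce our problem to the convex one, because only points of the lifted cube can be queried. Locating flat walls by probing or bisection is a classical idea [2, 7].

Motion planning with *known* polynomial constraints is solved by roadmap algorithms [6]. With a collision checker, clearance-based bounds for probabilistic roadmaps are exponential in the dimension and polynomial in the inverse clearance [10, 19].

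Planning optimistically and checking afterwards is the principle of Lazy PRM [4]. Counting the surprises of an optimistic learner is the idea behind eluder dimension [18]. Applied to the product of the $k$ constraints, the usual linear argument involves dimension $\binom{d+kr}{d}$, which is exponential. We avoid this by combining resultants with the classical Newton polygon estimate for the sizes of roots [17].

## Problem formulation

Let $\mathcal X=[0,1]^d$. Distances are in the maximum norm, cubes are axis-parallel, and $\|c\|$ is the maximum of $|c|$ on the unit cube.

The algorithm knows a compact set $\mathcal P$ of real polynomials of degree at most $r$ and norm at most 1. Let $p\ge1$ bound the VC dimension of the sets $\{x\in\mathcal X:|q(x)|\le a\}$, for $q\in\mathcal P$ and $a>0$. We can always let $\mathcal P$ contain all such polynomials, with $p=O\big(\binom{d+r}{r}\big)$. If the members of $\mathcal P$ depend polynomially, with degree $e$, on $b$ real parameters, then $p=O(b\log 2e)$ [8].

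A *model* is a tuple $Q\in\mathcal P^k$. Its *margin* at $x$ is
$$m_Q(x)=\min_{j}|Q_j(x)|.$$
A path in $\mathcal X$ has $Q$-margin $\delta$ if $m_Q\ge\delta$ along it.

The inputs include positive integers $k,r,\ell,H$ and numbers $\delta,\beta\in(0,1/2]$. Set
$$\kappa=\frac{\beta\delta}{16\,dkr\ell H},\qquad \sigma=\kappa^{74r^2},\qquad \eta=\kappa^{650r^6},\qquad a=8dr^2\eta,$$
$$J=\lceil 8(kr+\log(2/\beta))\rceil,\qquad L=\log(1/\kappa).$$
We will often use $1/\kappa\ge64\,dkr\ell H$ and $1/\kappa\ge J$.

The feasible set is an unknown Borel set $U\subset\mathcal X$. A query asks whether a point is in $U$. We make two assumptions.

**A1 (Algebraic walls).** There is an unknown model $P$ such that every point of the boundary of $U$, relative to $\mathcal X$, is within $\eta$ of a point of $\mathcal X$ at which some $P_j$ vanishes.

**A2 (Seeds).** We are given a nonempty finite set of points of $U$, called seeds, at which $m_P\ge\delta$.

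The main example is $U=\{x\in\mathcal X:P_1(x)>0,\dots,P_k(x)>0\}$. A1 also allows any Boolean combination of these inequalities, and arbitrary errors within $\eta$ of the walls. For fixed $r$, this tolerance is inverse polynomial in $d,k,\ell,H,1/\delta$ and $1/\beta$.

**Definition 1 (Reachable set).** *$\mathcal R(\delta,\ell)$ is the set of endpoints of polygonal paths that start at a seed, have $\ell$ links, and have $P$-margin $\delta$. Links of length zero are allowed. $\mathcal R(\delta)$ is defined in the same way with arbitrary continuous paths.*

In the main example, $\mathcal R(\delta)$ exhausts the connected components of $U$ that contain seeds as $\delta\to0$.

To treat optimization and planning together, we maximize a known continuous function $\varphi$ over a known compact set $\mathcal A\subset\mathcal X^H$, and require each of the $H$ points to be feasible. Ordinary optimization is the case $H=1$, $\mathcal A=\mathcal X$. Unknown objectives are treated in Corollary 1.

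## Wall Optimistic Optimization

To *jitter* a polygonal path, replace each vertex $v$ by $(1-\kappa^2)v+\kappa^2\xi$, with an independent uniform $\xi\in\mathcal X$ for each vertex. WOO keeps a set $Z$ of wall points, initially empty. A model $Q$ is *consistent* if $m_Q(z)\le a$ for all $z\in Z$.

WOO runs at most $J$ rounds. Each round has two steps.

1. **Plan.** Choose a consistent model $Q$, a point $v=(v_1,\dots,v_H)\in\mathcal A$, and, for each $h$, an $\ell$-link path of $Q$-margin $\delta$ from a seed to $v_h$. Make these choices so that $\varphi(v)$ is as large as possible.
2. **Test.** Perform $M=\Theta(k^2rp\log^2(2kr))$ independent trials, each as follows.
   - Jitter the $H$ paths and query their endpoints.
   - If all endpoints are in $U$, return $v$ and these endpoints.
   - Otherwise take the first path whose endpoint is outside $U$. By binary search on its vertices, find a link that begins in $U$ and ends outside $U$.
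   - Bisect this link until the bracket has length at most $\eta$. Add an endpoint of the bracket to $Z$.

The choices in step 1 form a compact set, so the maximum is attained if the set is nonempty. Ties are broken by a fixed measurable rule. WOO reports failure if the set is empty or the rounds run out.

## Theoretical analysis

### Regret bound for Wall Optimistic Optimization

We begin with three standard facts. Let $c$ be a polynomial of degree at most $D\ge1$ in $n$ variables.

First, Markov's inequality gives $\|\partial_ic\|\le2D^2\|c\|$. Summing the Taylor series, we obtain, for $y\in[0,1]^n$ and $2nD^2|v|\le1$,
$$|c(y+v)-c(y)|\le4nD^2|v|\,\|c\|.\tag{1}$$
In particular, moving a point by $2\eta$ changes a member of $\mathcal P$ by at most $a$. Moving it by $3\kappa^2$ changes a member of $\mathcal P$ by at most $\delta/2$.

Second, the Brudnyi–Ganzburg inequality [5] states that, for a convex body $K\subset\mathbb R^n$ and a subset $E$ of positive measure,
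$$\sup_K|c|\le\Big(\frac{4n\operatorname{vol}K}{\operatorname{vol}E}\Big)^D\sup_E|c|.\tag{2}$$

Third, we use the $\varepsilon$-net theorem [3]. Fix a distribution, a class of sets of VC dimension at most $V\ge1$, and $\varepsilon\le1/2$. With probability at least $1/2$, an independent sample of size $O((V/\varepsilon)\log(1/\varepsilon))$ has the property that every set of the class containing the whole sample has probability at least $1-\varepsilon$. Unions of $k$ sets from a class of VC dimension $p$ have VC dimension at most $2kp\log_2(3k)$ [3].

**Lemma 1.** *Let $c\neq0$, let $\lambda\in(0,1]$, and let $Y$ be uniform on a cube of side at least $s$ inside $[0,1]^n$. Then*
$$\mathbb P\Big(|c(Y)|\le\Big(\frac{s\lambda}{32n}\Big)^D\|c\|\Big)<\lambda.$$

*Proof.* Write the cube as $K=(1-s')v+s'[0,1]^n$, with $s'\ge s$ and $v\in[0,1]^n$. Every segment from $v$ to a point of the unit cube has its initial fraction $s'$ in $K$. Hence (2) in dimension one gives $\|c\|\le(4/s)^D\sup_K|c|$. If the event had probability at least $\lambda$, applying (2) on $K$ would give $\|c\|\le2^{-D}\|c\|$, a contradiction. □

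With exact measurements, one would expect each refutation to reveal a new irreducible factor of some $P_j$, and there are at most $kr$ such factors. Factorization is unstable, however, and we locate walls only approximately. The next lemma is a stable substitute. It says that, on typical lines, a polynomial takes at most $r$ orders of magnitude on a hypersurface of degree $r$.

**Lemma 2.** *Let $A\ne0$ and $F$ be polynomials on $\mathbb R^d$ of degrees at most $r$ and $e\ge1$. There are polynomials $c_0,\dots,c_r$ on $\mathbb R^{2d}$ of degree at most $2re$, not all zero, and a set $\Gamma$ of at most $r$ positive numbers, with the following property. Suppose that $0<\theta\le1$ and that $y=(x,x')$ satisfies*
$$\theta\|c_j\|\le|c_j(y)|\le2\|c_j\|\quad\text{for all }j.\tag{3}$$
*If $z=x+s(x'-x)$ for some real $s$, with $A(z)=0$ and $F(z)\ne0$, then $|F(z)|$ is within a factor $2r/\theta$ of an element of $\Gamma$.*

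*Proof.* The claim is vacuous for constant $A$. Otherwise let $m=\deg A$, and let $A_m$ be its leading homogeneous part. Form the Sylvester resultant in $s$, with formal degrees $m$ and $e$:
$$W(y,t)=\operatorname{Res}_s\big(A(x+s(x'-x)),\ t-F(x+s(x'-x))\big)=\sum_{j=0}^rc_j(y)t^j.$$
The determinant has $e$ rows of degree at most $m$ in $y$ and $m$ rows of degree at most $e$. Thus $\deg c_j\le2re$. The coefficient $c_m=\pm A_m(x'-x)^e$ is a nonzero polynomial. Since a common root makes the determinant vanish, $W(y,F(z))=0$.

The function
$$g(u)=\max_{j:\,c_j\ne0}\big(\log\|c_j\|+ju\big)$$
is convex and piecewise linear, with at most $r$ breakpoints. Let $\Gamma$ consist of their exponentials.

Put $t=F(z)$ and $u=\log|t|$, and let $j$ attain the maximum at $u$. By (3), $|c_j(y)t^j|\ge\theta \exp g(u)$. The at most $r$ other terms of $W(y,t)$ cancel this one, so some $i\ne j$ satisfies
$$\log\|c_i\|+iu\ge g(u)-\log(2r/\theta).$$
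The slopes of lines $i$ and $j$ differ by at least one. The lines therefore cross within $\log(2r/\theta)$ of $u$, and line $j$ is not maximal beyond the crossing. Hence $g$ has a breakpoint within that distance of $u$. □

The next lemma bounds the number of refutations by one constraint. In its application, $G_i$ comes from the model used in the $i$th refuted round. It is small on the walls found earlier and large on the wall found in that round.

**Lemma 3.** *Let $A\neq0$ have degree at most $r$. Let $G_0,\dots,G_r$ have degree at most $r^2$ and norm at most 1. Let $E_i$ be the set of pairs $(x,x')\in\mathcal X^2$ for which some $z\in\mathcal X$ within $2\eta$ of the segment $[x,x']$ satisfies*
$$A(z)=0,\qquad |G_i(z)|\ge\kappa^r,\qquad |G_s(z)|\le2a\ \text{ for all }s>i.\tag{4}$$
*Then it is impossible that, for every $i=0,\dots,r$, the set $E_i$ fills a fraction at least $\kappa^{2r}$ of some cube in $\mathcal X^2$ of side at least $\sigma$.*

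*Proof.* Suppose otherwise. Set $w=\kappa^{320r^5}$ and
$$F=\sum_{s=0}^rw^{r-s}G_s.$$
Our parameters satisfy $a\le w^{r+1}/2$ and $8w\le\kappa^r$. At a point satisfying (4), the terms with $s<i$ contribute at most $2w^{r-i+1}$ in absolute value. Those with $s>i$ contribute at most $4a\le2w^{r-i+1}$. Therefore
$$\tfrac12\kappa^rw^{r-i}\le|F(z)|\le2w^{r-i}.\tag{5}$$

Take $c_j$ and $\Gamma$ from Lemma 2, with $e=r^2$. On the cube for $E_i$, apply Lemma 1 to each nonzero $c_j$, with $n=2d$, $D=2r^3$ and $\lambda=\kappa^{2r+1}$. The exceptional sets have total relative volume less than $(r+1)\lambda<\kappa^{2r}$. So some $y_i\in E_i$ satisfies
$$|c_j(y_i)|\ge(\kappa\sigma\lambda)^{2r^3}\|c_j\|\ge\kappa^{156r^5}\|c_j\|\quad\text{for all }j.$$

Let $z_i$ be a point satisfying (4) for $y_i$. Translate the segment by at most $2\eta$ so that it passes through $z_i$. By (1), this changes $c_j$ by at most $64dr^6\eta\|c_j\|\le\kappa^{157r^5}\|c_j\|$. The translated pair thus satisfies (3) with $\theta=\kappa^{157r^5}$.

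By Lemma 2, each of the $r+1$ numbers $|F(z_i)|$ is within a factor $2r/\theta\le\kappa^{-158r^5}$ of an element of $\Gamma$. Two of them share an element, so their ratio is at most $\kappa^{-316r^5}$. But (5) shows that any two of them differ by a factor of at least $\kappa^r/(4w)>\kappa^{-316r^5}$. □

We can now state and prove the main result.

**Theorem 1.** *Assume A1 and A2, and suppose that $\mathcal A\cap\mathcal R(\delta,\ell)^H$ is nonempty. With probability at least $1-\beta$, WOO returns $v\in\mathcal A$ and points $\hat x_1,\dots,\hat x_H\in U$ such that*
$$|\hat x_h-v_h|\le\kappa^2\ \text{ for all }h,\qquad \varphi(v)\ge\max_{\mathcal A\cap\mathcal R(\delta,\ell)^H}\varphi.$$
*The number of queries is*
$$O\Big(\big(kr+\log(1/\beta)\big)\,k^2rp\,\log^2(2kr)\,\big(H+r^6L\big)\Big),$$
*with an absolute implied constant.*

*Proof.* A trial uses at most $H+\lceil\log_2\ell\rceil+\lceil\log_2(1/\eta)\rceil$ queries, and there are at most $JM$ trials. This gives the query bound.

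*The true model stays consistent.* On the boundary of $U$ we have $m_P\le a<\delta/2$. On the segment from a seed to its jittered copy we have $m_P\ge\delta/2$. Hence every jittered path starts in $U$, and the binary search is well defined.

The final bracket contains a boundary point of $U$. Each recorded point $z$ is therefore within $2\eta$ of a zero in $\mathcal X$ of some $P_j$, and so $m_P(z)\le a$. Thus $P$ is available in step 1 of every round, and any returned answer has the stated properties. It remains to show that WOO returns.

*Good rounds.* Conditional on the past, the trials of a round are independent and identically distributed. Imagine that all $M$ of them are drawn in advance. The outcome of a trial is either success or a point $z$. Say that $Q$ *explains* the outcome if it is a point with $m_Q(z)\le a$.

Call a round *good* if every model that explains all $M$ outcomes also explains a fresh outcome with probability at least $1-1/(4kr)$. By the $\varepsilon$-net theorem and the choice of $M$, each round is good with conditional probability at least $1/2$. Count rounds after termination as good. By Hoeffding's inequality, more than $kr$ of the $J$ rounds are good, except with probability at most $e^{-J/8}\le\beta/2$.

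*At most $kr$ good rounds can end without returning.* In such a round, $P$ explains all outcomes, so a fresh trial produces a point with probability at least $3/4$. Hence, for some $j$, it produces a point within $2\eta$ of a zero of $P_j$ in $\mathcal X$ with probability at least $3/(4k)$. Charge the round to this $j$.

Suppose that $r+1$ rounds are charged to the same $j$. Number them $0,\dots,r$ in order of time, and let $Q^{(i)}$ be the model chosen in round $i$. For $s>i$, the model $Q^{(s)}$ explains all outcomes of round $i$. So, with probability at least
$$\frac3{4k}-\frac{r}{4kr}=\frac1{2k},$$
a fresh trial of round $i$ produces a point near a zero of $P_j$ that all these later models explain.

Split this event according to the link that contains the point, and according to a component of each later model that is small there. We obtain a fixed link and fixed indices $l(i,s)$ such that, with probability at least $1/(2H\ell k^{r+1})\ge\kappa^{2r}$, the outcome $z$ has three properties:

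- it lies on the jittered copy of that link;
- it is within $2\eta$ of a zero $z'\in\mathcal X$ of $P_j$;
- it satisfies $|Q^{(s)}_{l(i,s)}(z)|\le a$ for every $s>i$.

Define $G_0=1$ and
$$G_s=\prod_{i<s}Q^{(s)}_{l(i,s)},\qquad s=1,\dots,r.\tag{6}$$
These polynomials have degree at most $r^2$ and norm at most 1. On the event just described, $|G_s(z')|\le2a$ for $s>i$. Moreover, $z'$ is within $3\kappa^2$ of a path of $Q^{(i)}$-margin $\delta$, so $|G_i(z')|\ge(\delta/2)^r\ge\kappa^r$.

The pair of endpoints of the jittered link is uniform on a cube of side $\kappa^2\ge\sigma$ in $\mathcal X^2$. We have shown that $E_i$, with $A=P_j$, fills a fraction at least $\kappa^{2r}$ of this cube. This holds for every $i$, contradicting Lemma 3. Hence each $j$ is charged at most $r$ times. □

The number of links enters only through its logarithm. This allows us to remove the restriction on paths.

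**Lemma 4.** *$\mathcal R(\delta)\subset\mathcal R(\delta/2,\ell)$ for $\ell=\lceil8dr^2/\delta\rceil^d$.*

*Proof.* Tile $\mathcal X$ by $\ell$ closed cubes of side at most $\delta/(8dr^2)$. By (1), $m_P\ge\delta/2$ on every cube that meets a given path of margin $\delta$. These cubes have a connected intersection graph. Take a simple chain of them from the start of the path to its end, and join points in consecutive intersections. This uses one link per cube. □

Thus Theorem 1, run with $\delta/2$ and this $\ell$, competes with all of $\mathcal R(\delta)$, and
$$L=O\big(d\log(dr/\delta)+\log(kH/\beta)\big).\tag{7}$$

We next consider an unknown objective $f:\mathcal X\to[0,1]$, with no seed given. The value zero marks infeasibility. Assume that there are $k$ polynomials of degree at most $r$ and norm at most 1 such that, on $[0,1]^{d+1}$,
$$f(x)>t\iff P_1(x,t)>0,\ \dots,\ P_k(x,t)>0.\tag{8}$$
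For example, $f$ may be a minimum of positive polynomials on a region defined by polynomial inequalities, and zero elsewhere. A capped reciprocal Euclidean distance, similar to the placement reward in [11], is also allowed on such a region.

Write $f_\star=\sup f$. Let $B(\epsilon,\delta)$ be the set of $x$ with $f(x)>0$ for which a path of $P$-margin $\delta$ joins $(x,0)$ to a point with $t\ge f_\star-\epsilon$.

**Corollary 1.** *Fix $r$ and $\beta$. Suppose that (8) holds and that $\operatorname{vol}B(\epsilon,\delta)\ge\mu>0$. Given $k,\delta$ and $\mu$, one can find $\hat x$ with $f_\star-f(\hat x)\le\epsilon+\delta$, with probability at least $1-3\beta$, using*
$$\Big\lceil\frac{\log(1/\beta)}{\mu}\Big\rceil+O\Big(k^3d^{r+1}\log^2(2k)\,\log\frac{dk}{\delta\mu}\Big)$$
*evaluations of $f$.*

*Proof.* Evaluate $m=\lceil\log(1/\beta)/\mu\rceil$ uniform points. With probability at least $1-\beta$, one of them lies in $B(\epsilon,\delta)$.

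Since this set is nonempty, $\|P_j(\cdot,0)\|\ge\delta$ for every $j$. By Lemma 1 and a union bound, with probability at least $1-\beta$ every sampled $x$ satisfies
$$m_P(x,0)\ge\delta':=\delta\Big(\frac{\beta}{32dkm}\Big)^r.$$

Use the points $(x,0)$ with $f(x)>0$ as seeds for $U=\{(x,t):t<f(x)\}$. One evaluation of $f$ answers a membership query. Apply Theorem 1 and Lemma 4 in dimension $d+1$, with margin $\delta'$, $H=1$, $\varphi=t$ and $p=O(d^r)$. The returned point $(\hat x,\hat t)\in U$ satisfies $f(\hat x)>\hat t\ge f_\star-\epsilon-\delta$. The count follows from (7). □

**Remark 1.** As $\delta\to0$, the set $B(\epsilon,\delta)$ exhausts every component of $\{f>0\}$ on which $f$ exceeds $f_\star-\epsilon$ somewhere. Random exploration therefore only has to reach the right component, however many local maxima it contains.

### Wall Optimistic Optimization applied to planning

Let $\mathcal X$ now be the cube of state-action pairs $(s,u)$, and let $U=\{P_1>0,\dots,P_k>0\}$ be the set of feasible pairs. The simulator can be called at any pair, which is more access than VOOT uses. It either reports infeasibility or returns the exact next state $T(s,u)$ and reward $R(s,u)$. Here $T$ and $R$ are unknown polynomial maps of degree at most $r$.

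A *plan* is a sequence $(s_h,u_h)_{h=0}^{H-1}$ in $\mathcal X$ with $s_0$ given and $s_{h+1}=T(s_h,u_h)$. Its return is $\sum_h\gamma^hR(s_h,u_h)$. It is *$\delta$-safe* if all its pairs lie in $\mathcal R(\delta)$. Connectivity is required only in the space of single steps, and no feasible plan needs to be known.

**Theorem 2.** *Fix $r$ and $\beta$. Assume A2, and suppose that a $\delta$-safe plan exists. With*
$$O\Big(k^3d^r\log^2(2k)\,\big(H+d\log(dk/\delta)\big)\Big)$$
*simulator calls, one can find a plan that, with probability at least $1-\beta$, has return at least that of every $\delta$-safe plan and satisfies $P_j(s_h,u_h)\ge-\delta$ for all $j$ and $h$.*

*Proof.* By (1), all points of $\mathcal X$ within $\delta/(8dr^2)$ of a seed are feasible. Interpolation at $\binom{d+r}{r}$ suitable such points determines $T$ and $R$.

Let $\mathcal A$ be the compact set of plans, and let $\varphi$ be the return. Apply Theorem 1 and Lemma 4 with $p=O(d^r)$. Each returned pair is within $\kappa^2$ of a feasible pair, so (1) gives the bound on the constraints. The count follows from (7). □

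**Remark 2.** If $T$ and $R$ are known, they may be arbitrary continuous maps, since their polynomial form is used only for interpolation.

### Wall Optimistic Optimization applied to motion planning

Let $U=\{x\in\mathcal X:P_1(x)>0,\dots,P_k(x)>0\}$ be the free space, with $P\in\mathcal P^k$. A query now asks whether a *segment* is contained in $U$. This oracle lets us locate the first collision on a segment. We use it to collect many points from a single wall, which improves the dependence on $k$. Throughout this subsection $H=1$.

**Lemma 5.** *There are at most $k^2$ nonzero polynomials on $\mathbb R^{2d}$, of degree at most $10r^2$, with the following property. Suppose that none of them vanishes on a cube $C\subset\mathcal X^2$, and that some segment $[x,x']$ with $(x,x')\in C$ starts in $U$ and leaves $U$. Then every segment from $C$ does so, and one $P_j$ vanishes at all their first exit points.*

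*Proof.* For each $i\le j$, let $S$ be the product of the distinct irreducible factors of $P_iP_j$. Skip the pair if $S$ is constant. For $y=(x,x')$, write $S_y(s)=S(x+s(x'-x))$, and define
$$\Delta_{ij}(y)=S(x)\,S(x')\operatorname{Res}_s(S_y,\partial_sS_y).$$
Since $\deg S\le2r$, this has degree at most $4r+2r(4r-1)\le10r^2$. It is nonzero, because a squarefree polynomial has full degree and simple roots on a generic line.

For $y\in C$, the polynomial $S_y$ has constant degree and simple roots, none equal to 0 or 1. Its roots in $(0,1)$ therefore form a fixed number of continuous, noncrossing functions of $y$. Each root belongs to exactly one irreducible factor. By connectedness of $C$, this factor does not depend on $y$.

Consequently, three things are constant on $C$: the sign of $P_j(x)$, whether $P_j$ vanishes on the segment, and the order of the first zeros of $P_i$ and $P_j$, including ties. The claim follows. □

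The algorithm stores wall points in *clusters*. A model is now consistent if, for each cluster, some single component of the model is at most $a$ in absolute value on the whole cluster. Each of at most $J$ rounds proceeds as follows.

1. Choose a consistent model $Q$ and an $\ell$-link path of $Q$-margin $\delta$ from the start to the goal. Report failure if there is none.
2. Jitter the path once and check its links. If all are free, join it to the start and the goal by two segments and return it.
3. Otherwise let $y=(x,x')$ be the first blocked link. Draw $\Theta(rp\log2r)$ independent uniform pairs from the cube $C=(1-\sigma)y+\sigma\mathcal X^2$. On each corresponding segment, locate the first exit to within $\eta$ by bisecting over initial subsegments. Store these points as a cluster.

**Theorem 3.** *Suppose that an $\ell$-link path in $U$ of $P$-margin $\delta$ joins the start to the goal. With probability at least $1-\beta$, the algorithm returns a path in $U$ from the start to the goal. It makes*
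$$O\Big(\big(kr+\log(1/\beta)\big)\big(\ell+p\,r^7\log(2r)\,L\big)\Big)$$
*segment checks. For fixed $r$ and $\beta$, this is $O\big(k\ell+kp\log(dk\ell/\delta)\big)$.*

*Proof.* The count is immediate. The two joining segments have length at most $\kappa^2$ and begin at points of $U$ with margin at least $\delta$, so they are free. Hence any returned path is free.

Conditional on the past, the endpoint pair $y$ of each jittered link is uniform on a cube of side $\kappa^2$. Apply Lemma 1 with $\lambda=\kappa^4$ to every $\Delta_{ij}$ and every link of every round. Except with probability at most $J\ell k^2\kappa^4\le\beta/2$, we always have
$$|\Delta_{ij}(y)|\ge\kappa^{70r^2}\|\Delta_{ij}\|.$$
By (1), moving $y$ within $C$ changes $\Delta_{ij}$ by at most $800dr^4\sigma\|\Delta_{ij}\|$, which is smaller than this lower bound. So Lemma 5 applies in every round. Each cluster then lies within $\eta$ of the zeros of one $P_j$. We charge the round to that $j$. In particular, $P$ stays consistent and step 1 never fails.

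Call a round good if every $q\in\mathcal P$ with $|q|\le a$ on its cluster also satisfies this bound at a fresh point from step 3 with probability at least $1-1/(2r)$. Count rounds that produce no cluster as good. Each round is good with conditional probability at least $1/2$. As before, more than $kr$ rounds are good except with probability at most $\beta/2$.

If the algorithm has not returned, then $r+1$ good rounds are charged to the same $P_j$. Number them $0,\dots,r$, with models $Q^{(0)},\dots,Q^{(r)}$. For $i<s$, choose $l(i,s)$ so that $|Q^{(s)}_{l(i,s)}|\le a$ on cluster $i$. Define $G_s$ by (6).

For at least half of the pairs in the cube of round $i$, all these later components are at most $a$ in absolute value at the computed point. The true exit point is within $\eta$ of that point, and within $3\kappa^2$ of the path planned in round $i$. It therefore satisfies (4) with $A=P_j$. The cubes have side $\sigma$, so this contradicts Lemma 3. □

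### Lower bounds

We show that Theorem 3 is tight for a family of narrow passages, and that our two geometric restrictions are needed.

**Theorem 4.** *Let $d\ge2$. The following hold for randomized algorithms that make at most $n$ queries.*

*(i) There are instances of Theorem 3 with $r=2$, $p=O(d)$ and $\ell=k+1$ on which success probability $1/2$ requires*
$$n\ge\frac{k(d-1)}2\log_2\frac1{8d(k+1)^2\delta}-1.$$

*(ii) There are sets defined by $d+1$ simultaneous inequalities of degree at most 2, each containing a common seed and a point with $x_d=1$, both of margin at least $1/(8d)$. On one of these sets, point queries find a feasible point with $x_d>1/2$ with probability at most $(n+1)2^{-(d-1)}$.*

*(iii) There are free spaces defined by a disjunction of three inequalities of degree at most 2, each with a passage of radius $\delta$. On one of them, segment checks find a path with probability at most $(n+1)\lfloor1/(2\delta)\rfloor^{-(d-1)}$.*

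*Proof.* In each part we draw the instance at random, so it suffices to consider deterministic algorithms.

(i) Write $x=(x_1,x')$ and $t_j=j/(k+1)$. Draw $o_1,\dots,o_k$ independently and uniformly from $[0,1]^{d-1}$, and put
$$P_j(x)=\delta+\frac12\Big((x_1-t_j)^2-\frac{\|x'-o_j\|_2^2}{d(k+1)^2}\Big).$$
These polynomials have norm at most 1 and lie in a space of dimension at most $d+3$, so $p=O(d)$.

Consider the polygonal path through $(0,0),(t_1,o_1),\dots,(t_k,o_k),(1,0)$. Along it, $x'$ is a function of $x_1$ with Euclidean Lipschitz constant at most $(k+1)\sqrt d$. Hence the path has margin $\delta$.

Conversely, a free path with these endpoints must first meet $\{x_1=t_j\}$ with $x'$ within $(k+1)\sqrt{2d\delta}$ of $o_j$, for every $j$. A fixed path is therefore free with probability at most $(8d(k+1)^2\delta)^{k(d-1)/2}$. The algorithm has at most $2^n$ possible outputs, which gives the bound.

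(ii) Draw $b$ uniformly from $\{0,1\}^{d-1}$. Impose $x_i(1-x_i)<1/(8d)$ for all $i$, together with
$$\sum_{i<d}|x_i-b_i|<\tfrac12+d(1-x_d).$$
The last constraint is affine on $\mathcal X$, and we normalize it by dividing by $2d$. The seed $0$ and the point $(b,1)$ have the stated margin.

The first $d$ constraints force each coordinate to be within $1/(4d)$ of 0 or 1. If $x_d$ is near 0, the last constraint always holds. If $x_d$ is near 1, it holds exactly when the other coordinates round to $b$. Thus each query, and the output, tests at most one value of $b$.

(iii) Let $U=\{x_1<1/3\}\cup\{x_1>2/3\}\cup\{\|x'-o\|_2<\delta\}$, with the start and the goal on opposite sides of the slab. Draw $o$ uniformly from $\lfloor1/(2\delta)\rfloor^{d-1}$ centers whose holes are disjoint. A segment that misses the slab is always free. A segment or path that meets the slab is free for at most one $o$. So each query, and the output, tests at most one center. □

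For sufficiently small $\delta$, part (i) and Theorem 3 give query complexity $\Theta(kd\log(1/\delta))$ for that family, with absolute constants. Part (ii) shows that no algorithm can compete with other components at polynomial cost. Part (iii) shows that reachable paths cannot be allowed to cross the hypersurfaces that contain the walls.

## Discussion

Under polynomial constraints of fixed degree, dimension, narrowness and local optima within a component have only polynomial cost in queries. Finding a hidden component can still have exponential cost.

WOO is not a practical algorithm as stated, and we report no experiments. Its planning step is computationally hard. Some such cost is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because Corollary 1 covers the maximization of a quadratic over a cube. We have not optimized the constants or the powers of $r$. We do not know whether the factor $k^3$ for point queries can be reduced to $k$, as it can for segment checks.
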